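# Exact worst-case rates for inexact FISTA with adaptive backtracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convex, Euclidean instance of the SAGE-FISTA algorithm of Rebegoldi and Calatroni. Each iteration tries to enlarge the step-size by a factor $1/\delta>1$, and the proximal subproblems are solved up to positive nonincreasing tolerances $\epsilon_k$ fixed in advance. For problems with bounded domain in a Hilbert space, we prove that the $\mathcal O(1/k^2)$ rate is guaranteed if and only if $\epsilon_k=\mathcal O(\delta^k)$. We also determine the worst-case error, up to constant factors, whenever $\epsilon_{k+1}\ge\delta\epsilon_k$ for large $k$. For $\epsilon_k=k^{-p}$ with $p>2$, the worst-case error after $N$ iterations has order $(\log N)^{2-p}$ for the last iterate and $(\log N)^{-p}$ for the best one. The latter order is attained in dimension $\mathcal O(\log N)$ by a run in which only the first $\mathcal O(\log N)$ iterations are inexact. Allowing the step-size to grow can therefore turn a polynomial iteration complexity into an exponential one.

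## 1 Introduction

Many variational models in imaging lead to a convex problem
$$\min_{x\in\mathcal H}\ F(x)\equiv f(x)+g(x),\tag{1}$$
where $\mathcal H$ is a Hilbert space, $f$ is smooth and $g$ may be nonsmooth. FISTA [4], which builds on Nesterov's method [13], solves (1) at the rate $\mathcal O(1/k^2)$ in function values. Two modifications of it are common. The first computes the proximal step only up to a tolerance $\epsilon_k$ [16, 18]. With constant or nonincreasing step-sizes, the rate survives if $\sum_k k\sqrt{\epsilon_k}<\infty$, for instance if $\epsilon_k=k^{-p}$ with $p>4$ [16, 14]. The second is adaptive backtracking, which lets the step-size grow where $f$ is flat. With exact proximal steps, this also preserves the rate [15, 6].

Rebegoldi and Calatroni [14] combined both modifications with a variable metric in the SAGE-FISTA algorithm, whose convex case is also discussed in [7]. Their analysis asks much more of the tolerances. If the first trial step-size is the previous step-size divided by $\delta<1$, then [14, Corollary 3.3] gives the $\mathcal O(1/k^2)$ rate under the condition
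$$\epsilon_k=\mathcal O(a^k)\quad\text{for some }a<\delta .$$
Its proof allows for the possibility that every trial is accepted. One could suspect that the condition is an artifact of this estimate, since large accepted step-sizes usually speed up convergence.

Related work leaves the question open. For a similar method, Barré, Taylor and Bach [2, Corollary 9] treat either polynomial absolute errors with nonincreasing step-sizes, or increasing step-sizes without absolute errors. Relative and mixed error rules are analysed in [5, 2, 12], and tight worst-case bounds for inexact proximal methods with prescribed step-sizes are studied in [3]. We know of no earlier lower bound on the interaction between prescribed tolerances and adaptive backtracking.

**Contribution and structure of the paper.** We show that geometric decay is necessary and that $\delta$ is the critical ratio. We work with the Euclidean metric, without strong convexity, on problems with bounded domain. For positive nonincreasing tolerances with $\epsilon_{k+1}\ge\delta\epsilon_k$ for large $k$, we prove that the worst-case error of the $N$-th iterate has order
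$$\min\Big\{1,\Big(\sum_{k=n_N}^{N}\sqrt{\epsilon_k}\Big)^2\Big\},\qquad n_N:=\Big\lceil\frac{2\log N}{\log(1/\delta)}\Big\rceil .$$
Thus the tolerances used around iteration $n_N$ are still felt in full at iteration $N$. For the usual schedules, the exact worst-case orders are the following.

| Tolerances | Last iterate | Best iterate |
|---|---|---|
| $a^k$, $\ \delta\le a<1$ | $N^{-2\log a/\log\delta}$ | $N^{-2\log a/\log\delta}$ |
| $k^{-p}$, $\ p>2$ | $(\log N)^{2-p}$ | $(\log N)^{-p}$ |

Both logarithmic orders are attained infinitely often by one run on one infinite-dimensional problem. For arbitrary positive nonincreasing tolerances, every run on every problem with bounded domain has the $\mathcal O(1/k^2)$ rate if and only if $\epsilon_k=\mathcal O(\delta^k)$.

Our examples have two phases. While the tolerance is loose, the inner solver may return its starting point. The step-size then grows geometrically, and this removes almost all friction from the inertial term for exponentially many further iterations. In the second phase, the iterates bounce inside a sublevel set like a billiard ball, and the backtracking test itself keeps the step-size bounded.

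We prescribe the trajectory first and fit a convex function to it afterwards. This approach comes from smooth convex interpolation [17] and from the cyclic counterexamples for fixed-parameter momentum methods in [11, 8, 9]. Here the construction must also make the line search reject the right trials.

Section 2 contains the setting and two preliminary lemmas. Section 3 describes the algorithm and proves the upper bounds. Section 4 constructs the examples and derives the exact rates. A geometric lemma is proved in Appendix A.

## 2 Problem setting and preliminaries

### 2.1 Notations

The Bregman distance of a differentiable function $f$ is $\mathbb D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$, and $\iota_K$ is the indicator function of a set $K$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the parameters $\rho,\delta,\tau_0,t_0$ of Algorithm 1, except in Section 4.3, where they may also depend on the tolerance sequence. We write $a_N\asymp b_N$ if $c\,b_N\le a_N\le C\,b_N$ for all large $N$.

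### 2.2 Problem formulation and preliminary results

Let $\mathcal P$ be the class of problems (1), each with a starting point $x^{(0)}\in\operatorname{dom}(g)$, such that

- $f:\mathcal H\to\mathbb R$ is convex and has a $1$-Lipschitz gradient;
- $g$ is proper, convex and lower semicontinuous, and $\operatorname{dom}(g)$ has diameter at most $1$.

Other Lipschitz constants and diameters reduce to these by scaling. Every problem in $\mathcal P$ has a minimizer $x^*$, and we write $F^*=F(x^*)$. For $\tau>0$ and $y\in\mathcal H$, let
$$h_\tau(x;y)=f(y)+\langle\nabla f(y),x-y\rangle+\frac1{2\tau}\|x-y\|^2+g(x).\tag{2}$$
The minimizer of $h_\tau(\cdot;y)$ is the proximal–gradient point $\hat x=\operatorname{prox}_{\tau g}(y-\tau\nabla f(y))$.

**Definition 2.1.** The *error* of $\tilde x\in\operatorname{dom}(g)$ is $h_\tau(\tilde x;y)-h_\tau(\hat x;y)$. We call $\tilde x$ an *$\epsilon$-approximation* of $\hat x$ if its error is at most $\epsilon$.

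This is the notion used in [16, 14]. We need the following descent inequality.

**Lemma 2.1** ([14, Lemma 2.3], with the identity metric and zero moduli). *If $\tilde x$ is an $\epsilon$-approximation of $\hat x$ and $\mathbb D_f(\tilde x,y)\le\|\tilde x-y\|^2/(2\tau)$, then for all $x\in\mathcal H$*
$$F(\tilde x)+\frac{\|x-\tilde x\|^2}{2\tau}\le F(x)+\frac{\|x-y\|^2}{2\tau}+\epsilon+\sqrt{\frac{2\epsilon}{\tau}}\,\|x-\tilde x\|.\tag{3}$$

The next lemma is a convenient special case of smooth convex interpolation [17]. We prove it by smoothing a maximum of affine functions, as in [10].

**Lemma 2.2.** *Let $\{\ell_j\}$ be finitely many affine functions on a Euclidean space, with gradients $p_j$. There is a convex function $f\ge\max_j\ell_j$ with $1$-Lipschitz gradient and the following property. If*
$$\ell_k(z)\ge\|p_k\|^2\quad\text{and}\quad \ell_j(z)\le-\|p_j\|^2\ \text{ for all }j\ne k,$$
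*then $f(z)=\ell_k(z)$ and $\nabla f(z)=p_k$.*

*Proof.* Define
$$f(z)=\min_w\max_j\Big\{\ell_j(w)+\tfrac12\|p_j\|^2+\tfrac12\|w-z\|^2\Big\}=\min_w\max_j\Big\{\ell_j(z)+\tfrac12\|w-z+p_j\|^2\Big\}.$$
The first expression is a Moreau envelope, so $f$ is convex with $1$-Lipschitz gradient. The second shows that $f\ge\ell_j$. Under the stated inequalities, $\ell_j(z)+\frac12\|p_j-p_k\|^2\le\ell_k(z)$ for all $j$, so the choice $w=z-p_k$ gives $f(z)\le\ell_k(z)$. Hence $f-\ell_k$ attains its minimum value $0$ at $z$. ∎

## 3 Adaptive inexact FISTA: description and upper bounds

Algorithm 1 is SAGE-FISTA with zero strong convexity moduli, the identity metric and no projection of the inertial point. We use the non-strict backtracking test of [7]. The strict test of [14] is discussed in Remark 4.2.

> **Algorithm 1.** Fix $\rho,\delta\in(0,1)$, $\tau_0>0$, $t_0\ge1$ and tolerances $\{\epsilon_k\}_{k\ge1}$. Set $x^{(-1)}=x^{(0)}$. For $k=0,1,\dots$, repeat for $i=0,1,\dots$
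>
> 1. $\tau_{k+1}=\rho^i\tau_k/\delta$;
> 2. $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2\tau_k/\tau_{k+1}}\big)$ and $\beta_{k+1}=(t_k-1)/t_{k+1}$;
> 3. $y^{(k+1)}=x^{(k)}+\beta_{k+1}(x^{(k)}-x^{(k-1)})$;
> 4. choose an $\epsilon_{k+1}$-approximation $x^{(k+1)}$ of the minimizer of $h_{\tau_{k+1}}(\cdot;y^{(k+1)})$;
>
> until
> $$\mathbb D_f(x^{(k+1)},y^{(k+1)})\le\frac{\|x^{(k+1)}-y^{(k+1)}\|^2}{2\tau_{k+1}}.\tag{4}$$

One pass through Steps 1–4 is a *trial*, and *iteration $k$* is the one that produces $x^{(k)}$. A *run* results from any admissible choices in Step 4. With $v_k=F(x^{(k)})-F^*$, the worst-case errors of the last and of the best iterate are
$$W_N=\sup v_N,\qquad V_N=\sup\min_{1\le k\le N}v_k .$$
The suprema range over all problems in $\mathcal P$ and all runs, for fixed parameters and tolerances. We also set
$$A_k=\tau_kt_k^2,\qquad b_k=\beta_{k+1}\sqrt{\tau_k/\tau_{k+1}},\qquad B=\delta^{-1/2}.$$

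**Lemma 3.1.** *For any positive step-sizes with $\tau_{k+1}\le\tau_k/\delta$, Step 2 gives*
$$A_k=(1-1/t_{k+1})A_{k+1},\qquad b_k^2=(1-1/t_k)^2(1-1/t_{k+1}).\tag{5}$$
*If two trials of one iteration have step-sizes $\tau$ and $u\tau$ with $u\ge1$, their inertial parameters $\beta$ and $\beta'$ satisfy*
$$0\le\beta\le\beta'\le\min\{u\beta,B\}.\tag{6}$$
*In every run on a problem in $\mathcal P$,*
$$\tau_k\ge\min\{\tau_0,\rho\},\qquad ck^2\le A_k\le C\delta^{-k}.\tag{7}$$

*Proof.* Step 2 gives $\tau_{k+1}t_{k+1}(t_{k+1}-1)=A_k$ and $b_k=(1-1/t_k)\sqrt{A_k/A_{k+1}}$, which proves (5). As functions of the trial step-size $\tau$, the number $t_{k+1}$ decreases and $\tau t_{k+1}$ increases. Moreover $t_{k+1}\ge\sqrt\delta\,t_k$. This proves (6).

Every trial with $\tau\le1$ passes (4), so $\min\{\tau_0,\rho\}\le\tau_k\le\tau_0\delta^{-k}$. By (5), $A_k-A_{k-1}=\sqrt{\tau_kA_k}$, and hence $\frac12\sqrt{\tau_k}\le\sqrt{A_k}-\sqrt{A_{k-1}}\le\sqrt{\tau_k}$. Summation gives (7). ∎

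The next lemma uses the Lyapunov function of [4, 16, 14]. On a bounded domain, its recursion can be started at any index $m$.

**Lemma 3.2.** *In every run on a problem in $\mathcal P$, and for $1\le m\le k$,*
$$v_k\le\frac{(1+B)^2}{2\tau_k}+2\epsilon_k,\tag{8}$$
$$\sqrt{A_kv_k}\le(1+B)t_m+3\sum_{i=m}^k\sqrt{A_i\epsilon_i}.\tag{9}$$

*Proof.* Take $x=x^*$ in (3). Since $\|x^*-y^{(k)}\|\le1+B$, Young's inequality applied to the last term gives (8).

Let $z^{(k)}=x^{(k)}+(t_k-1)(x^{(k)}-x^{(k-1)})$ and $\mathcal E_k=A_kv_k+\frac12\|z^{(k)}-x^*\|^2$. From (8) and $\|z^{(m)}-x^*\|\le t_m$, we get
$$\sqrt{\mathcal E_m}\le(1+B)t_m+3\sqrt{A_m\epsilon_m}.$$

Now apply (3) at iteration $k$ with $x=x^{(k-1)}+(x^*-x^{(k-1)})/t_k$. For this point,
$$F(x)-F^*\le(1-1/t_k)v_{k-1},\quad t_k(x-y^{(k)})=x^*-z^{(k-1)},\quad t_k(x-x^{(k)})=x^*-z^{(k)}.$$
Multiplying by $A_k$ and using (5), we obtain $\mathcal E_k\le\mathcal E_{k-1}+A_k\epsilon_k+2\sqrt{A_k\epsilon_k\mathcal E_k}$. Thus $\sqrt{\mathcal E_k}\le\sqrt{\mathcal E_{k-1}}+3\sqrt{A_k\epsilon_k}$, and (9) follows. ∎

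**Theorem 3.1.** *For any tolerances and any $1\le n\le N$,*
$$\sqrt{W_N}\le\frac CN\Big(1+\max_{1\le i\le n}\sqrt{\epsilon_i\delta^{-i}}\Big)+3\sum_{i=n+1}^N\sqrt{\epsilon_i}.\tag{10}$$

*Proof.* Fix a run. Let $m$ be the largest index in $\{1,\dots,N\}$ with $t_m\le1/(1-\sqrt\delta)$, and let $m=1$ if there is none. In both cases $t_m\le C$, because $t_1^2=A_1/\tau_1\le C$ by (7). For $m<i\le N$, (5) gives $A_{i-1}\ge\sqrt\delta A_i$. Therefore
$$A_i\le\delta^{-(i-m)/2}A_m\le C\delta^{-i}\delta^{(i-m)/2}\qquad(m\le i\le N).$$
Use (9) with $k=N$. Summing a geometric series, the terms with $i\le n$ contribute at most $C\max_{i\le n}\sqrt{\epsilon_i\delta^{-i}}$. In the remaining terms, bound $A_i$ by $A_N$. Division by $\sqrt{A_N}\ge cN$ gives (10). ∎

## 4 Lower bounds and exact rates

### 4.1 A stalling trajectory

We first need a bounded polygonal path with prescribed edge lengths. Given points $x_0,\dots,x_M$, put $\Delta_0=0$, $\Delta_k=x_k-x_{k-1}$, and
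$$S_k=\{x_k+\beta\Delta_k:\ 0\le\beta\le B\},\qquad s_j(z)=\frac{\langle\Delta_j,z-x_{j-1}\rangle}{\|\Delta_j\|^2}\quad(j\ge1).$$
By (6), the segment $S_k$ contains every inertial point that can be tried after $x_k$. The affine function $s_j$ measures position along the $j$-th edge, with $s_j(x_{j-1})=0$ and $s_j(x_j)=1$.

**Lemma 4.1.** *Let $M\ge2$, $\zeta\in(0,1)$, $d_1,\dots,d_M>0$ and $r=\sqrt{B/\zeta}\,\max_kd_k$. There are a Euclidean space $\mathbb Re_0\oplus E$, with $e_0$ a unit vector orthogonal to $E$, and points $x_1,\dots,x_M\in E$ of norm $r$ with the following properties. With $x_0=x_1+d_1e_0$, we have $\|\Delta_j\|=d_j$ for $1\le j\le M$. For these $j$, for $0\le k\le M$ and for $z\in S_k$,*
$$\begin{aligned}
\tfrac12-\zeta\le s_j(z)&\le1+\zeta&&\text{if }j<k,\\
-\zeta\le s_j(z)&\le\tfrac12+\zeta&&\text{if }j>k,\\
s_j(z)&\le\zeta&&\text{if }j=k+1,\\
s_j(z)&\ge1&&\text{if }k\ge1\text{ and }j\in\{1,k\}.
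\end{aligned}\tag{11}$$
*The dimension is at most $C'\log M$, where $C'$ depends only on $B$, $\zeta$ and an upper bound for $\max_kd_k/\min_kd_k$.*

The proof is in Appendix A. We now show that Algorithm 1 can follow such a path when it starts at rest with a large step-size. The number $\sigma_k$ below is the speed $\|\Delta_k\|/\sqrt{\tau_k}$. Errors are needed only to increase the speed, so for constant $\sigma_k$ the run is exact.

**Proposition 4.1.** *There are $C_0\ge2$ and $c_0>0$, depending only on $\rho$ and $\delta$, with the following property. Let $M\ge2$, $\tau_0\ge C_0M^2$ and $t_0\ge1$. Let $\sigma_1,\dots,\sigma_M>0$ satisfy $\sigma_k\le\sigma_{k+1}\le2\sigma_k$, and put $\sigma_0=\sigma_1$.*

*Then there are a Euclidean space, a convex function $f\ge0$ with $1$-Lipschitz gradient, a compact convex set $K$, a starting point $x_0\in K$, and choices in Step 4 for $g=\iota_K$, such that the iterates $x_k$ satisfy:*

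- **(a)** *$\operatorname{diam}K\le C_0\sigma_M$ and $G:=\max_{z\in K}\langle\nabla f(x_0),x_0-z\rangle\le C_0\sigma_1^2$;*
- **(b)** *$f(x_k)\ge c_0\sigma_k^2$ for $0\le k\le M-1$;*
- **(c)** *$x_{M+1}=x_M$ and $f(x_M)=0$;*
- **(d)** *all trials of iterations $1$ and $M+1$ are exact, and every trial of iteration $k\in\{2,\dots,M\}$ has error at most $C_0(\sigma_k-\sigma_{k-1})^2$.*

*If $\sigma_k$ is constant, the dimension is at most $C_0\log M$.*

*Proof.* Set
$$\kappa=\frac{\sqrt\delta}8,\quad\zeta=\frac{\kappa\sqrt\rho}{20},\quad T=\frac{36}{\rho\kappa},\quad U=\frac1{\rho\delta},\quad\Gamma=5UB,\quad\xi=\frac{(1-\rho)\kappa\sigma_1^2}{4M}.$$
We take $c_0=\kappa/2$. We take $C_0\ge36T/(\kappa\delta)^2$, and large enough to cover the constants found below.

*Step 1: the step-sizes.* For $1\le k\le M-1$, let $\tau_k$ be the first of the numbers $\rho^i\tau_{k-1}/\delta$, $i=0,1,\dots$, that does not exceed $T$. Since $\tau_0\ge T$, induction gives $\rho T<\tau_k\le T$ for these $k$. Put $\tau_M=\tau_{M-1}/\delta$ and $\tau_{M+1}=\tau_M/\delta$. Then
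$$\rho T\le\tau_k\le T/\delta^2\quad(1\le k\le M+1),\qquad\delta\le\tau_k/\tau_{k+1}\le1/\rho\quad(1\le k\le M).\tag{12}$$
These step-sizes determine $t_k$, $\beta_k$ and $b_k$. For $k\ge1$ we have $t_k^2\ge A_0/\tau_k\ge\delta^2\tau_0/T$. Hence (5) gives
$$0\le1-b_k^2\le\frac2{t_k}+\frac1{t_{k+1}}\le\frac\kappa{2M}\qquad(1\le k\le M).\tag{13}$$

*Step 2: the path and the affine pieces.* Take $x_0,\dots,x_M$ from Lemma 4.1 with $d_k=\sigma_k\sqrt{\tau_k}$. Put $x_{M+1}=x_M$ and $\Delta_{M+1}=0$. Define
$$\lambda_k=(\tfrac12+\kappa)(1-\sigma_{k-1}^2/\sigma_k^2)\quad(1\le k\le M),\qquad\lambda_{M+1}=0,$$
so that $\lambda_1=0$. For $0\le k\le M$, let
$$y_{k+1}=x_k+\beta_{k+1}\Delta_k,\qquad Q_k=\frac{\|x_{k+1}-y_{k+1}\|^2}{2\tau_{k+1}},$$
$$p_k=\frac{\beta_{k+1}\Delta_k-(1-\lambda_{k+1})\Delta_{k+1}}{\tau_{k+1}},\qquad\ell_k(z)=\phi_k+\langle p_k,z-x_k\rangle .$$
The levels $\phi_k$ are chosen so that the test (4) will hold with slack exactly $\xi$, except in the last two iterations:
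$$\phi_0=(\tfrac12+\kappa)\sigma_1^2+\xi,\qquad\phi_{k+1}=\ell_k(x_{k+1})+Q_k-\xi\ \ (0\le k\le M-2),\qquad\phi_M=-\kappa\sigma_M^2.\tag{14}$$
Since $\ell_0(x_1)=\phi_0-\sigma_1^2$ and $Q_0=\sigma_1^2/2$, we have $\phi_1=\kappa\sigma_1^2$. For $1\le k\le M-1$, the terms containing $\langle\Delta_k,\Delta_{k+1}\rangle$ cancel in the sum
$$\begin{aligned}\ell_k(x_{k+1})+Q_k&=\phi_k+\tfrac12b_k^2\sigma_k^2-\tfrac12\sigma_{k+1}^2+\lambda_{k+1}\sigma_{k+1}^2\\&=\phi_k+\kappa(\sigma_{k+1}^2-\sigma_k^2)-\tfrac12(1-b_k^2)\sigma_k^2.\end{aligned}\tag{15}$$
By (13) and the choice of $\xi$, we have $\frac12(1-b_k^2)\sigma_k^2+\xi\le\kappa\sigma_k^2/(2M)$. Summing (14)–(15) and using the monotonicity of $\sigma_k$ gives
$$\tfrac\kappa2\sigma_k^2\le\phi_k\le\kappa\sigma_k^2\qquad(1\le k\le M-1).\tag{16}$$

*Step 3: the function.* We can write
$$\ell_j=\phi_j+\alpha_j(s_j-1)-\gamma_js_{j+1},\qquad\alpha_j=b_j\sigma_j^2\sqrt{\tau_j/\tau_{j+1}},\qquad\gamma_j=(1-\lambda_{j+1})\sigma_{j+1}^2,$$
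except that $\alpha_0=\gamma_M=0$ and the corresponding terms are absent. By (12), (13) and $\sigma_j\le\sigma_{j+1}\le2\sigma_j$, the other coefficients satisfy
$$4\kappa\sigma_j^2\le\alpha_j\le\rho^{-1/2}\sigma_j^2,\qquad\sigma_j^2\le\gamma_j\le4\sigma_j^2.$$
In particular $\zeta(\alpha_j+\gamma_j)\le\frac\kappa4\sigma_j^2$ for all $j$. For $z\in S_k$, the inequalities (11) now give
$$\begin{aligned}
\ell_0(z)&\le\phi_0-\sigma_1^2\le(\tfrac54\kappa-\tfrac12)\sigma_0^2&&\text{if }k\ge1,\\
\ell_j(z)&\le\phi_j-\tfrac12\gamma_j+\zeta(\alpha_j+\gamma_j)\le(\tfrac54\kappa-\tfrac12)\sigma_j^2&&\text{if }1\le j<k,\\
\ell_j(z)&\le\phi_j-\tfrac12\alpha_j+\zeta(\alpha_j+\gamma_j)\le-\tfrac34\kappa\sigma_j^2&&\text{if }j>k,\\
\ell_k(z)&\ge\phi_k-\zeta\gamma_k\ge\tfrac\kappa4\sigma_k^2&&\text{if }k\le M-1.
\end{aligned}$$
Since $\kappa<1/8$, it follows that on $S_k$
$$\ell_j\le-\tfrac\kappa4\sigma_j^2\quad(j\ne k),\qquad\ell_k\ge\tfrac\kappa4\sigma_k^2\quad(\text{if }k\le M-1).\tag{17}$$
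For the last piece, $\ell_M(x_M)=-\kappa\sigma_M^2$ and $\ell_M(y_{M+1})=(b_M^2-\kappa)\sigma_M^2\ge\frac\kappa4\sigma_M^2$. The triangle inequality gives $\|p_j\|\le3\sigma_j/\sqrt{\tau_{j+1}}$, so $\|p_j\|^2\le\frac\kappa4\sigma_j^2$ by the choice of $T$.

Apply Lemma 2.2 to $\ell_0,\dots,\ell_M$ together with the zero function, which satisfies both inequalities of that lemma everywhere. We obtain $f\ge\max\{0,\ell_0,\dots,\ell_M\}$ with $f(x_M)=0$ and
$$f=\ell_k,\quad\nabla f=p_k\qquad\text{on }S_k\text{ if }k\le M-1,\text{ and at }y_{M+1}\text{ if }k=M.\tag{18}$$
Thus the points $x_k$ satisfy (b) and (c). For constant $\sigma_k$, the dimension bound follows from (12) and Lemma 4.1.

*Step 4: the feasible set.* Let
$$K_0=\{ae_0+w:\ |a|\le d_1,\ w\in E,\ \|w\|\le r\},\qquad K=\Gamma K_0 .$$
The set $K_0$ is convex and symmetric, and it contains every $x_k$. We have $d_1\le r\le\delta^{-1}\sqrt{TB/\zeta}\,\sigma_M$. Since $p_0=d_1e_0/\tau_1$, we also have $G=(1+\Gamma)\sigma_1^2$. This proves (a).

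*Step 5: the points returned in the trials.* It remains to show that the algorithm follows the path. Suppose it has done so up to $x_k$, with the step-sizes of Step 1, for some $0\le k\le M$.

The trial step-sizes down to $\tau_{k+1}$ have the form $\tau'=u\tau_{k+1}$, where $u=1$ or $u\ge1/\rho$. If $k\ge1$, then $u\le U$ by (12). If $k\ge M-1$, only $u=1$ occurs. The inertial point is $y'=x_k+\beta'\Delta_k\in S_k$, so (18) gives $\nabla f(y')=p_k$ and $\mathbb D_f(\cdot,y')=f-\ell_k$. We return the point
$$x'=y'+\bar u\,(x_{k+1}-y_{k+1}),\qquad\bar u=\min\{u,1+\Gamma\}.$$

If $k=0$, then $y'-\tau'p_0=x_1+(1-u)d_1e_0$. Its projection onto $K$ is $x_1+(1-\bar u)d_1e_0=x'$, so the trial is exact.

If $k\ge1$, then $\bar u=u$ and
$$x'=x_k+(\beta'-u\beta_{k+1})\Delta_k+u\Delta_{k+1},\qquad y'-\tau'p_k=x'-u\lambda_{k+1}\Delta_{k+1}.$$
Both points lie in $(1+2UB+2U)K_0\subseteq K$. The second is therefore the exact proximal–gradient point, and the error of $x'$ is $\|u\lambda_{k+1}\Delta_{k+1}\|^2/(2\tau')$. This vanishes for $k=M$. For $k<M$, we have $\lambda_{k+1}\sigma_{k+1}\le\frac54(\sigma_{k+1}-\sigma_k)$, so the error is
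$$\tfrac12u\lambda_{k+1}^2\sigma_{k+1}^2\le U(\sigma_{k+1}-\sigma_k)^2 .$$
This proves (d).

*Step 6: trials with $u>1$ are rejected.* Here $k\le M-2$ and $\bar u\ge1/\rho$. Write
$$x'=\bar u\,x_{k+1}-(\bar u-1)w,\qquad w=\frac{\bar u\,y_{k+1}-y'}{\bar u-1}.$$
If $k=0$, then $w=x_0$. Otherwise $w=x_k+\frac{u\beta_{k+1}-\beta'}{u-1}\Delta_k$, and the coefficient lies in $[0,\beta_{k+1}]$ by (6). In both cases $w\in S_k$.

Let $\psi=\ell_{k+1}-\ell_k$. Then $\psi(w)\le-\frac\kappa2\sigma_1^2$ by (17), and $\psi(x_{k+1})=Q_k-\xi$ by (14). Since $f\ge\ell_{k+1}$ and $\psi$ is affine,
$$\mathbb D_f(x',y')\ge\psi(x')\ge\bar u\Big(Q_k-\xi+(1-\rho)\tfrac\kappa2\sigma_1^2\Big)>\bar uQ_k\ge\frac{\bar u^2}uQ_k=\frac{\|x'-y'\|^2}{2\tau'}.$$
So the test (4) fails.

*Step 7: the trial with $u=1$ is accepted.* Now $x'=x_{k+1}$, and (4) reads $f(x_{k+1})\le\ell_k(x_{k+1})+Q_k$. For $k\le M-2$, this follows from (14) and (18). For $k\in\{M-1,M\}$, the left side is $0$. The right side is positive for $k=M-1$ by (13), (15) and (16). For $k=M$ it equals $(\frac12b_M^2-\kappa)\sigma_M^2>0$. This completes the induction. ∎

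### 4.2 Lower bounds

Proposition 4.1 needs a large initial step-size. Inexactness lets the algorithm reach one from any $\tau_0$. From now on we use the following assumption, in which the bound by $1$ is only a normalization.

**Assumption 1.** $0<\epsilon_{k+1}\le\epsilon_k\le1$ for all $k\ge1$.

**Theorem 4.1.** *Suppose that Assumption 1 holds, and let $1\le n<N$ satisfy $\tau_0\delta^{-n}\ge C_0N^2$.*

- **(i)** *There are a problem in $\mathcal P$ of dimension at most $C_0\log N$ and a run, exact after iteration $n$, such that $v_k\ge c\,\epsilon_n$ for all $k\le N$.*
- **(ii)** *There are a finite-dimensional problem in $\mathcal P$ and a run such that*
$$\min_{k\le N}v_k\ge c\,\epsilon_n,\qquad v_N\ge c\min\Big\{1,\Big(\sum_{i=n}^N\sqrt{\epsilon_i}\Big)^2\Big\}.\tag{19}$$

*Proof.* Suppose that $g=\iota_K$ and that the last two iterates equal $x_0$. Then the inertial point is $x_0$, and for every $\tau>0$ and $z\in K$,
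$$h_\tau(x_0;x_0)-h_\tau(z;x_0)\le\langle\nabla f(x_0),x_0-z\rangle\le G .$$
Returning $x_0$ thus has error at most $G$, and it passes (4) at the first trial. We call such an iteration *idle*. After $n$ idle iterations, $\tau_n=\tau_0\delta^{-n}$, and $t_n$ does not depend on the problem.

Apply Proposition 4.1 with $(\tau_n,t_n)$ in place of $(\tau_0,t_0)$ and with $M=N-n+1$. For (i), take $\sigma_k=\sqrt{\epsilon_n}/C_0$. For (ii), take
$$\sigma_k=\frac1{2C_0}\min\Big\{1,\sum_{i=n}^{n+k}\sqrt{\epsilon_i}\Big\}\qquad(1\le k\le M).\tag{20}$$
Assumption 1 gives $\sigma_k\le\sigma_{k+1}\le2\sigma_k$. In both cases,
$$\operatorname{diam}K\le1,\qquad G\le\epsilon_n/2,\qquad C_0(\sigma_k-\sigma_{k-1})^2\le\epsilon_{n+k}/2.\tag{21}$$
We may therefore perform $n$ idle iterations, then follow the proposition, and then stay at $x_M$. Since $F^*=0$ and $x^{(N)}=x_{M-1}$, property (b) gives the claims. ∎

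The problem in Theorem 4.1 depends on $N$. Property (c) allows us to join infinitely many of these problems into one.

**Theorem 4.2.** *Suppose that Assumption 1 holds and $\sum_k\sqrt{\epsilon_k}<\infty$. Let $n_j<N_j$, $j\ge1$, be positive integers with $N_j^2\delta^{n_j}\to0$. There are a problem in $\mathcal P$, on a separable Hilbert space, and one run such that (19) holds with $(n,N)=(n_j,N_j)$ for infinitely many $j$.*

*Proof.* Note that $n_j\to\infty$. We select a subsequence of the pairs inductively and relabel it. Put $k_1=0$. Once the step-sizes up to iteration $k_j$ are fixed, choose the next pair so far along that
$$n_j>k_j,\qquad\tau_{k_j}\delta^{k_j-n_j}\ge C_0N_j^2,\qquad\sum_{i\ge n_j}\sqrt{\epsilon_i}\le2^{-j},\qquad\epsilon_{n_j}\le\tfrac12\epsilon_{k_j}\ \text{ if }j\ge2 .$$
Iterations $k_j+1,\dots,n_j$ will be idle, which fixes $\tau_{n_j}$ and $t_{n_j}$. Apply Proposition 4.1 with these values, $M=N_j-n_j+1$ and the speeds (20). This gives a block $(\mathcal H_j,f_j,K_j)$ with $\operatorname{diam}K_j\le2^{-j}$, and it fixes the step-sizes up to iteration $k_{j+1}:=N_j+2$.

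Translate each block so that its final point is the origin. Then $0\le f_j(z)\le\frac12\|z\|^2$ and $\|\nabla f_j(z)\|\le\|z\|$. On $\mathcal H=\bigoplus_j\mathcal H_j$, define
$$f(z)=\sum_jf_j(z_j),\qquad K=\prod_jK_j,\qquad g=\iota_K.$$
Summing the inequalities $0\le\mathbb D_{f_j}(z_j,w_j)\le\frac12\|z_j-w_j\|^2$ shows that $f$ is convex and differentiable, with the $1$-Lipschitz gradient $(\nabla f_j(z_j))_j$. The set $K$ is closed and convex, with diameter at most $1$. Start each block at its own starting point. The resulting problem belongs to $\mathcal P$ and has $F^*=0$.

In an iteration $k$ with $k_j<k\le k_{j+1}$, we keep the blocks $i<j$ at the origin and the blocks $i>j$ at their starting points. Block $j$ is idle up to iteration $n_j$ and then follows Proposition 4.1. Only block $j$ contributes to either side of (4), so the step-sizes are the planned ones.

The error of a trial is the sum of the errors of the blocks. The blocks $i<j$ contribute nothing. By (21), block $j$ contributes at most $\epsilon_k/2$. Since $\epsilon_{n_{i+1}}\le\epsilon_{n_i}/2$, the blocks $i>j$ contribute at most
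$$\tfrac12\sum_{i>j}\epsilon_{n_i}\le\epsilon_{n_{j+1}}\le\tfrac12\epsilon_{k_{j+1}}\le\tfrac12\epsilon_k .$$
The run is therefore admissible. Finally, $F(z)\ge f_j(z_j)$, so property (b) gives (19) for every selected pair. ∎

### 4.3 Convergence rates

We now match the upper and lower bounds. Recall that $n_N=\lceil2\log N/\log(1/\delta)\rceil$, so that $N^2\le\delta^{-n_N}\le N^2/\delta$.

**Theorem 4.3.** *Suppose that Assumption 1 holds and that $\epsilon_{k+1}\ge\delta\epsilon_k$ for all large $k$. Then*
$$W_N\asymp\min\Big\{1,\Big(\sum_{k=n_N}^N\sqrt{\epsilon_k}\Big)^2\Big\},$$
*and $V_N\ge c\,\epsilon_{n_N}$ for all large $N$.*

*Proof.* The sequence $\epsilon_k\delta^{-k}$ is positive and eventually nondecreasing. With $n=n_N$, the first term in (10) is therefore at most $C\sqrt{\epsilon_n\delta^{-n}}/N\le C\sqrt{\epsilon_n}$. Also $W_N\le C$ by (7) and (8). This proves the upper bound.

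For the lower bounds, fix an integer $l\ge0$ with $\tau_0\delta^{-l}\ge C_0$. For large $N$, Theorem 4.1 applies with $n=n_N+l$. We have $\epsilon_i\le\delta^{-l}\epsilon_n$ for $n_N\le i\le n$, so replacing $n$ by $n_N$ in (19) changes only the constants. ∎

The first corollary shows how far the condition in [14, Corollary 3.3] can be relaxed. On bounded domains the ratio $a=\delta$ is allowed, and no slower decay is.

**Corollary 4.1.** *Under Assumption 1, the following are equivalent:*

1. *$\epsilon_k=\mathcal O(\delta^k)$;*
2. *$W_N=\mathcal O(1/N^2)$;*
3. *every run on every problem in $\mathcal P$ satisfies $\min_{k\le N}v_k=\mathcal O(1/N^2)$, with a constant that may depend on the problem and on the run.*

*Proof.* Inequality (10) with $n=N$ shows that 1 implies 2, and 2 implies 3.

Suppose that 1 fails. Replacing $\epsilon_k$ by $\min\{\epsilon_k,\delta^{k/2}\}$ only restricts the runs, and $\epsilon_k\delta^{-k}$ remains unbounded. So we may assume $\epsilon_k\le\delta^{k/2}$. Choose indices $m_j$ with $\Lambda_j:=\epsilon_{m_j}\delta^{-m_j}\to\infty$, and put $N_j=\lceil\delta^{-m_j/2}\Lambda_j^{-1/4}\rceil$. For large $j$,
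$$N_j\ge\delta^{-3m_j/8}>m_j,\qquad N_j^2\delta^{m_j}\le4\Lambda_j^{-1/2}\to0 .$$
Theorem 4.2, applied to the pairs $(m_j,N_j)$, gives a run with $N_j^2\min_{k\le N_j}v_k\ge c\Lambda_j^{1/2}$ for infinitely many $j$. Thus 3 fails. ∎

**Corollary 4.2.** *If $\epsilon_k=a^k$ with $\delta\le a<1$, then $V_N\asymp W_N\asymp N^{-2\log a/\log\delta}$.*

*Proof.* Theorem 4.3 gives $c\,a^{n_N}\le V_N\le W_N\le Ca^{n_N}$. ∎

**Corollary 4.3.** *Let $\epsilon_k=k^{-p}$. If $0<p\le2$, then $W_N\asymp1$. If $p>2$, then*
$$W_N\asymp(\log N)^{2-p},\qquad V_N\asymp(\log N)^{-p},$$
*and one run on one problem in $\mathcal P$ attains both orders for infinitely many $N$.*

*Proof.* Theorem 4.3 gives the order of $W_N$ and the lower bound on $V_N$. The last claim follows from Theorem 4.2, applied to the pairs $(j,\lceil\delta^{-j/4}\rceil)$ for large $j$.

It remains to bound $V_N$ from above when $p>2$. Fix a run and set
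$$\eta=\min_{1\le k\le N}v_k,\qquad m=\lceil n_N/2\rceil,\qquad R_k=(1+B)t_1+3\sum_{i=1}^k\sqrt{A_i\epsilon_i}.$$
By (9), $\sqrt{A_k\eta}\le R_k$ for $1\le k\le N$. By (7), $R_m\le C\delta^{-m/2}\le C\sqrt N$.

Suppose that $\eta\ge\Lambda^2m^{-p}$, where $\Lambda\ge6$. For $m<k\le N$ we have $3\sqrt{\epsilon_k/\eta}\le\frac12$ and $R_k\le R_{k-1}+3R_k\sqrt{\epsilon_k/\eta}$. Since $(1-s)^{-1}\le e^{2s}$ on $[0,\frac12]$,
$$R_N\le R_m\exp\Big(\frac{6m^{p/2}}\Lambda\sum_{k>m}k^{-p/2}\Big)\le C\sqrt N\exp\Big(\frac{12m}{(p-2)\Lambda}\Big).$$
As $m\asymp\log N$, we can fix $\Lambda$, depending only on $p$ and $\delta$, so that $R_N\le CN^{3/4}$. On the other hand, $R_N\ge\sqrt{A_N\eta}\ge cN(\log N)^{-p/2}$. These bounds contradict each other once $N$ exceeds a threshold independent of the run. Hence $V_N\le\Lambda^2m^{-p}$ for large $N$. ∎

For $p>2$, the worst-case number of iterations needed to reach accuracy $\eta$ is thus $\exp(\Theta(\eta^{-1/p}))$. When $p>4$, monotone backtracking ($\delta=1$) with the same tolerances needs only $\mathcal O(\eta^{-1/2})$ iterations [14, Corollary 3.3].

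We close the section by examining other error criteria and the strict test.

**Remark 4.1 (Other error criteria).** In Theorem 4.1(i), only the idle iterations are inexact, and $G\le\epsilon_k$ means exactly that $-\nabla f(x_0)\in\partial_{\epsilon_k}g(x_0)$. This run therefore also meets the stronger criterion
$$(y-x)/\tau-\nabla f(y)\in\partial_{\epsilon_k}g(x),$$
which is of the type used in [18]. Its errors are small in norm as well. In an idle iteration $\|x-\hat x\|\le(1+\Gamma)d_1$, and this is at most $\sqrt{\epsilon_k}$ once $C_0\ge(1+\Gamma)\sqrt T$.

**Remark 4.2 (Strict test).** The lower bounds on function values persist if (4) is strict, as in [14]. Halve all speeds $\sigma_k$, and add a coordinate in $[0,\frac12]$, started at $0$, on which $f$ does not depend. In rejected trials, leave this coordinate at its extrapolated value. In the accepted trial of iteration $k$, increase that value by some $\chi_k>0$. This makes (4) strict and adds $\chi_k^2/(2\tau_k)$ to the error.

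The new coordinate of $z^{(k)}$ grows by $t_k\chi_k$ at iteration $k$. The iterates and inertial points are convex combinations of the points $z^{(i)}$, so their new coordinate stays in $[0,\sum_kt_k\chi_k]$. Sufficiently small $\chi_k$ therefore give an admissible run.

**Remark 4.3 (Dividing the tolerance by the step-size).** The bound on $v_N$ in Theorem 4.1(ii) persists if a trial with step-size $\tau$ must have error at most $\epsilon_k/\tau$. To see this, omit $\ell_0$ when applying Lemma 2.2. By (17), $x_0$ is then a minimizer, so idle iterations are exact. Add a coordinate $w\in[-\chi,\chi]$, started at $0$, and add $w^2/2$ to $f$.

In the first iteration of Proposition 4.1, answer each trial with $\tau'>T$ by moving only $w$, to $\chi$. These trials fail because $T>1$. Answer the trial $\tau_1$ with $(x_1,0)$, which passes because $\phi_1<Q_0$. The products of error and step-size in these two cases are $\chi^2/2$ and $d_1^2/2$. The following $M$ iterations are unchanged, and their trial step-sizes are at most $T/\delta^2$. It suffices to take $\chi$ small and to multiply (20) by a small constant.

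## 5 Conclusions and outlook

For Algorithm 1 on bounded domains, prescribed nonincreasing tolerances guarantee acceleration exactly when they are $\mathcal O(\delta^k)$. Tolerances $k^{-p}$ give at best logarithmic worst-case rates. The cause is that backtracking can undo a large step-size within one iteration, whereas the weight $A_k$ keeps a record of it.

Two known safeguards remove the effect, as (9) with $m=1$ shows. One is to cap the step-size, as in [1]. Then $A_k\le Ck^2$, and $\sum_kk\sqrt{\epsilon_k}<\infty$ suffices. The other is to set $\epsilon_k=a_k/A_k$ inside the backtracking loop, with $\sum_k\sqrt{a_k}<\infty$. This is the convex form of the rule in [14, Corollary 3.1]. Our lower bounds show that some safeguard is needed.

Our examples choose both the objective and the approximate proximal points adversarially, so they do not predict the behaviour of a particular inner solver on a particular imaging model. We have not determined the rates in a fixed finite dimension, nor whether the endpoint $\epsilon_k=\delta^k$ preserves acceleration on unbounded domains.

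## A Construction of the polygonal path

*Proof of Lemma 4.1.* Set
$$q_k=1-\frac{d_k^2}{2r^2}\in[\tfrac12,1),\qquad\nu=\min_k\frac{d_k^2}{r^2},\qquad\omega=\frac{\zeta\nu^2}{16B}.$$
Let $E$ have dimension $m+1$, where $m$ is the least integer greater than $2\omega^{-2}\log(2M)$. This gives the stated bound on the dimension. Choose $x_1\in E$ of norm $r$, and for $2\le k\le M$ put
$$x_k=q_kx_{k-1}+r\sqrt{1-q_k^2}\;e_k .$$
Here $e_k\in E$ is a unit vector orthogonal to $x_{k-1}$, with $|\langle e_k,x_j\rangle|\le\omega r$ for $1\le j<k$.

Such a vector exists by the standard probabilistic construction of nearly orthogonal vectors. Give it independent symmetric random coordinates $\pm m^{-1/2}$ in an orthonormal basis of $E\cap x_{k-1}^\perp$. By Hoeffding's inequality, each condition fails with probability at most $2e^{-m\omega^2/2}<1/M$, so all of them hold with positive probability. By construction, $\|x_k\|=r$ and $\|\Delta_k\|^2=2r^2(1-q_k)=d_k^2$.

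For $1\le j\le k$, let $\pi_{j,k}=\prod_{i=j+1}^kq_i\in(0,1]$. Induction on $k$ gives
$$|\langle x_j,x_k\rangle-r^2\pi_{j,k}|\le\omega r^2\sum_{i\ge0}(1-\nu/2)^i=\frac{2\omega r^2}\nu .$$

Let $j\ge2$. Since $\|x_j\|=\|x_{j-1}\|$, we have $s_j(z)=\frac12+\langle\Delta_j,z\rangle/d_j^2$. For $k\ge1$, the number $s_j(x_k)$ therefore differs by at most $4\omega/\nu^2=\zeta/(4B)$ from
$$\bar s_{j,k}=\begin{cases}\frac12+\frac12\pi_{j,k}\in[\frac12,1]&\text{if }k\ge j,\\[2pt]\frac12-\frac12\pi_{k,j-1}\in[0,\frac12]&\text{if }k<j.\end{cases}$$
Note that $\bar s_{k+1,k}=0$. If $k\ge2$ and $k\ne j$, then
$$|\bar s_{j,k}-\bar s_{j,k-1}|\le\tfrac12(1-q_k)\le\frac\zeta{4B}.$$
For such $k$ and $z=x_k+\beta\Delta_k\in S_k$, we have $s_j(z)=(1+\beta)s_j(x_k)-\beta s_j(x_{k-1})$. Consequently,
$$|s_j(z)-\bar s_{j,k}|\le(1+2B)\frac\zeta{4B}+B\,\frac\zeta{4B}\le\zeta .$$
If $k\in\{0,1\}$ and $z\in S_k$, then $z-x_1$ is parallel to $e_0$. So $s_j(z)=s_j(x_1)$, which is within $\zeta$ of $\bar s_{j,1}$. If $k=j$, then $s_j(z)=1+\beta\ge1$. This proves (11) for $j\ge2$.

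Finally, $s_1(z)=1-\langle e_0,z\rangle/d_1$. This equals $0$ on $S_0$, is at least $1$ on $S_1$, and equals $1$ on $S_k$ for $k\ge2$. Hence (11) also holds for $j=1$. ∎
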